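# The Exact Price of Unknown Convergence Rates in Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive Halving and Hyperband stop training runs early without knowing how fast the losses converge. We determine what this ignorance costs. Let a full run take $R$ steps, and compare with the best algorithm that is told the convergence rates. When configurations are sampled at random, the optimal competitive ratio is $\Theta(\log^2R)$. On long searches it tends to exactly
$$\rho_R=1+\sum_{t=1}^{R-1}\frac{\ln(1+t)}{t}=\tfrac12\ln^2R+O(1).$$
The upper bound holds for every distribution of learning curves and lets each configuration converge at its own rate. Hyperband itself is optimal up to a constant on long searches, so neither of its two logarithms can be removed. When configurations are chosen adaptively and share an unknown rate, we give a reduction that dispenses with knowledge of the rate in every search problem. At accuracies polynomial in $1/R$ its overhead is $\exp\big((1+o(1))\sqrt{\ln R\,\ln\ln R}\big)$. This is optimal, including the constant in the exponent.

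## 1 Introduction

Most of the computation in a hyperparameter search goes to models that are eventually thrown away. If we knew how far an intermediate validation loss can be from its final value, we could abandon a run as soon as it was provably hopeless. Such knowledge is rarely available. Jamieson and Talwalkar (2016) showed that one can manage without it: they cast the problem as non-stochastic best arm identification and proved that Successive Halving (Karnin et al., 2013) adapts to the unknown rate. Hyperband (Li et al., 2018) extended this to an unlimited supply of random configurations and became a standard tool. These results leave a basic question open: *how much faster could the search be if the convergence rates were known?*

There are three obstacles to an answer.

1. Optimality in this setting has been argued by comparison with lower bounds for stochastic bandits. There the convergence rate is known, so those bounds do not measure the value of knowing it.
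2. The guarantees for Successive Halving and Hyperband use the slowest rate among all configurations. A small fraction of slow runs can make them vacuous.
3. Practical optimizers choose configurations adaptively. Guarantees that combine this with unknown rates are available for particular smoothness classes only.

Jamieson and Talwalkar list the last two among their future directions.

We overcome the first two obstacles for random sampling. We prove a lower bound for informed algorithms on every instance, give a rank-based algorithm that comes within a factor $\rho_R$ of it, and show that $\rho_R$ cannot be improved. We address the third by finding the price of an unknown common rate for arbitrary search problems. This price is $R^{o(1)}$, but it can exceed every power of $\log R$.

Section 2 gives the setting and related work. Section 3 treats random sampling and Section 4 treats adaptive sampling. The paper is theoretical, and the proofs are in the appendix.

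## 2 Non-stochastic search with unknown convergence rates

We use the finite-horizon form of the non-stochastic model, as in the standard version of Hyperband. Fix $R\ge2$. An *arm* is a curve $\ell=(\ell_1,\dots,\ell_R)\in\mathbb R^R$ with final loss $\nu=\ell_R$. Given a target $v$, the arm is *good* if $\nu\le v$ and *bad* otherwise.

> **Search with randomly sampled arms**
>
> Arms are drawn independently from a law $Q$ on curves.
>
> At each step the algorithm pulls a new arm or any unfinished arm. The $t$th pull of an arm reveals its loss $\ell_t$.
>
> The cost $T$ is the number of pulls made until some good arm has been pulled $R$ times.

Our algorithm is not told $v$, so its guarantee holds for all targets at once.

We describe convergence rates by tubes. A *tube* is a nested sequence of compact intervals $I_1\supseteq\dots\supseteq I_R=\{\nu\}$. An *envelope* is a non-increasing function $\gamma$ with $\gamma(R)=0$, and it gives the tube $I_t=[\nu-\gamma(t),\nu+\gamma(t)]$. A law $Q$ on curves is *compatible* with a law $P$ on tubes if the two can be coupled so that $\ell_t\in I_t$ for all $t$. Every $Q$ is compatible with some $P$, since we may take $I_t$ to be the convex hull of $\ell_t,\dots,\ell_R$. Tubes are called good or bad according to $\nu$, and we assume $p=P(\text{good})>0$.

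An *informed* algorithm knows $v$ and $P$, that is, the joint law of final losses and convergence rates. Our benchmark is
$$\mathrm{OPT}(P,v)=\inf_{\text{algorithms}}\ \sup_{Q\text{ compatible with }P}\ \mathbb E_Q[T].$$
When all arms share one envelope, the informed algorithm knows that envelope and the law of $\nu$. These are the two unknowns in the analysis of Hyperband.

No useful guarantee is possible against an algorithm that knows $Q$ itself. Suppose that each curve is constant before time $R$, at one of $N$ equally likely values, and that one of these values marks the good arms. Knowing which one gives cost at most $N+R$. Not knowing it forces cost of order $NR$, the cost of random search.

### 2.1 Related work

Li et al. (2018) bound the budget of Hyperband in terms of a common envelope. They show that in the stochastic special case it is within logarithmic factors of known lower bounds, such as that of Carpentier and Valko (2015). Hennig et al. (2026) refine the analysis of Successive Halving when a prior is available. Agarwal et al. (2012) and Swersky et al. (2014) take a model of convergence as input. For finitely many stochastic arms with a fixed budget, not knowing the instance costs a logarithmic factor (Carpentier and Locatelli, 2016; Goldberger, 2026). We know of no earlier lower bound that matches the overhead of Hyperband.

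The closest result in spirit is that of Luby et al. (1993). They show that restarting a Las Vegas algorithm with an unknown running-time law costs a logarithmic factor, and that this is necessary. In their model a run reveals nothing before it ends. Streeter (2019) allows intermediate observations, uses the same objective as ours, and finds the optimal policy when $Q$ is known. The last step in our proof of Theorem 1 is the success-rate argument of these two papers. Hedging with a heavy-tailed random parameter also comes from the restart literature; see Ashur and Har-Peled (2025).

| How configurations are chosen | Price of unknown rates | Result |
|---|---|---|
| At random, all instances | $\Theta(\log^2R)$ | Corollary 1 |
| At random, $\mathrm{OPT}/R\to\infty$ | $(1+o(1))\rho_R$ | Corollary 1 |
| Adaptively, by a cost-blind optimizer | $O(\log^2R)$ | Theorem 5 |
| Adaptively, in general | $\exp\big((1+o(1))\sqrt{\ln R\ln\ln R}\big)$ | Theorem 6 |

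*Table 1. Summary of results. The last two rows assume a common envelope and $\Theta(\log R)$ dyadic accuracy levels.*

## 3 Proposed algorithm and analysis

Like Hyperband, our algorithm runs elimination brackets of varying aggressiveness. It differs in two ways. The aggressiveness is drawn from a particular law, which yields the optimal constant. In addition, a few arms are *audited*, meaning trained to completion at random. Audits protect against good arms that crowd out another good arm and are later eliminated themselves.

> **Audited Hyperband**
>
> **Input:** $R$ and $\eta\in(0,1/8]$.
>
> Let $\pi$ be the probability law on $[\eta,R-1]$ with $\pi([a,R-1])=1/(1+a)$ for $\eta<a\le R-1$. Let $n(y)=\lceil R/(\eta^3y)\rceil$.
>
> **Repeat** the following round.
>
> 1. Draw $y$ from the law proportional to $\pi(dy)/n(y)$. Draw $n=n(y)$ new arms.
> 2. For $t=1,\dots,R$, pull every surviving arm once. Then keep the $k_t=\lceil(1+2\eta)ny/t\rceil$ arms of smallest current loss, or all of them if there are fewer. Break ties arbitrarily.
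> 3. Each pull made in step 2 independently marks its arm with probability $\eta/R$. Train all marked arms to completion.
>
> **Output at any time:** the best fully trained arm.

### 3.1 Analysis of Audited Hyperband

For a good tube $g$ and a bad tube $b$, let
$$\tau(g,b)=\min\{t:I_t(g)\cap I_t(b)=\emptyset\}\in\{1,\dots,R\}.$$
From time $\tau(g,b)$ on, the two intervals are disjoint and contain the respective final losses. Hence curves $\ell^g$ and $\ell^b$ inside these tubes satisfy
$$\ell^b_t\le\ell^g_t\quad\Longrightarrow\quad\tau(g,b)-1\ge t.\tag{1}$$
Define
$$a(g)=\int_{\rm bad}(\tau(g,b)-1)\,P(db),\qquad H=\left(\int_{\rm good}\frac{P(dg)}{1+a(g)}\right)^{-1}.$$
Here $a(g)$ is the expected time for which a random arm is bad yet can be confused with $g$. Since $a(g)\le R-1$, we have $pH\le R$.

Our first result says that $H$ is a lower bound on every instance.

**Theorem 1.** *For every $P$ and $v$ there is a compatible $Q$ under which every algorithm, even one that knows $Q$, has $\mathbb E_Q[T]\ge\max\{H,R\}$. In particular, $\mathrm{OPT}(P,v)\ge\max\{H,R\}$.*

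The proof pairs good arms with bad arms that imitate them. The time at which a good arm reveals itself is spread out so that no pull is much more promising than any other.

**Theorem 2.** *For every $P$, every compatible $Q$ and every $v$, Audited Hyperband satisfies*
$$\mathbb E_Q[T]\le(1+11\eta)\,\rho_R\,\big(H+4R/\eta^4\big).$$

**Example 1.** Suppose that a fraction $q$ of the arms are bad and reveal nothing before time $R$, while all other arms converge at once. Then $H=(1+q(R-1))/p$. An analysis through the slowest envelope gives nothing better than the cost $R/p$ of random search. For $p,q\le1/R$, Theorem 2 gives $O(\log^2R)/p$.

If evaluating a loss is expensive, one may eliminate only at the times $\lceil(1+\eta)^i\rceil$. The same proof applies, and the bound grows by a factor of at most $1+\eta$.

### 3.2 A matching lower bound

The factor $\rho_R$ is necessary even for monotone curves with a common envelope.

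**Theorem 3.** *Let $\eta\in(0,1]$ and $h>6R/\eta^2$. For every algorithm there is an instance with target $v=0$, a common envelope, and non-increasing curves in $[0,1]$, such that*
$$h-R\le\mathrm{OPT}\le h+R\qquad\text{and}\qquad\mathbb E[T]\ge\frac{\rho_R}{1+\eta}\big(h-6R/\eta^2\big).$$

The two logarithms come from two unknowns. One is the quantile $q$ at which the good arms hide, and the other is the time $t$ at which they emerge. An informed algorithm pays $1+(t-1)q$ per sampled arm. Hedging over both unknowns costs
$$\sum_{t=1}^R\int_0^1\frac{dq}{1+(t-1)q}=\rho_R.\tag{2}$$

For $h\ge R$, define
$$\mathrm{Price}(R,h)=\inf_{\text{algorithms}}\ \sup\ \frac{\mathbb E_Q[T]}{\mathrm{OPT}(P,v)},$$
where the supremum is over all $(P,v)$ with $\mathrm{OPT}(P,v)\ge h$ and all compatible $Q$. The case $h=R$ covers every instance.

**Corollary 1.** *There is an absolute constant $C$ such that, for all $h\ge R\ge2$,*
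$$\rho_R\le\mathrm{Price}(R,h)\le\big(1+C(R/h)^{1/5}\big)\rho_R.$$

For the upper bound, combine Theorems 1 and 2 with $\eta=\min\{1/8,(R/h)^{1/5}\}$. For the lower bound, let the parameter $h$ of Theorem 3 tend to infinity and then let $\eta\to0$.

**Example 2.** For $R=81$ we have $\rho_R\approx11.8$. On long searches, full knowledge of $P$ is worth this factor in the worst case, and no more.

### 3.3 Comparison to Hyperband

Let $d\ge2$ be an integer and $R=d^{\bar s}$. One pass of Hyperband runs brackets $s=0,\dots,\bar s$. Bracket $s$ draws $n_s=\lceil(\bar s+1)d^s/(s+1)\rceil$ arms. At rung $i=0,\dots,s$ it trains the survivors to time $Rd^{i-s}$ and, if $i<s$, keeps the best $\lfloor n_sd^{-i-1}\rfloor$ of them. Passes are repeated indefinitely.

**Theorem 4.** *For every $P$, every compatible $Q$ and every $v$, Hyperband satisfies*
$$\mathbb E_Q[T]\le32\,d^2(1+\log_dR)^2\,(H+R^2).$$

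Thus on instances with $\mathrm{OPT}\ge R^2$, unmodified Hyperband has the optimal competitive ratio up to a constant depending only on $d$.

## 4 Hyperparameter optimization with adaptive sampling

A *search problem* consists of a set $\mathcal X$ of configurations, a known class $\mathcal F$ of functions $f:\mathcal X\to[0,1]$, and a target $v(f)$ for each $f\in\mathcal F$, such as $\inf f+\epsilon$. The class is arbitrary. It could be a Lipschitz class, a class of convex functions, or a ball in a kernel space.

Each $x\in\mathcal X$ is an arm. Its curve is fixed in advance by an adversary, subject to $|\ell(x,t)-f(x)|\le\gamma(t)$ for a common envelope $\gamma$. The algorithm may pull any arm. As before, $T$ counts the pulls until some $x$ with $f(x)\le v(f)$ is fully trained.

Let $T(\mathcal A,\gamma)$ be the supremum of $\mathbb E[T]$ for algorithm $\mathcal A$, over $f\in\mathcal F$ and curves obeying $\gamma$. Let $\mathrm{OPT}(\gamma)=\inf_{\mathcal A}T(\mathcal A,\gamma)$, which we assume to be finite.

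### 4.1 Removing knowledge of the envelope

We begin with an easy case. A *cost-blind* optimizer issues requests $(x,j)$. For $j\in\{0,\dots,L-1\}$ it must be given a number within $2^{-j}$ of $f(x)$, and $j=L$ asks for full training. Its requests depend on the answers but not on $\gamma$. With $\gamma$ known, a request at level $j<L$ costs $c_j=\min\{t:\gamma(t)\le2^{-j}\}$ pulls, and $c_L=R$.

The following wrapper does not use $\gamma$. In phases $B=1,2,4,\dots$, restart the optimizer and answer its $i$th request at each level with $\ell(x,\min\{R,\lfloor B/i\rfloor\})$. End the phase when the optimizer halts or some level receives more than $B$ requests.

**Theorem 5.** *Suppose that on $f$, whatever valid answers it receives, a cost-blind optimizer fully trains a good configuration with requests of total cost at most $C$. Then the wrapper has $T\le4(L+1)(1+\ln R)\,C$.*

In general, however, the envelope affects which configurations are worth examining, so the best informed algorithm is not cost-blind.

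Let $\Gamma_L$ be the set of envelopes with $\gamma(t)\in\{1,2^{-1},\dots,2^{-(L-1)}\}$ for $t<R$. Rounding an envelope bounded by $1$ up into $\Gamma_L$ at most doubles each value that is at least $2^{-L}$. Define
$$\Pi(R,L)=\sup_{\text{search problems}}\ \inf_{\mathcal A}\ \max_{\gamma\in\Gamma_L}\frac{T(\mathcal A,\gamma)}{\mathrm{OPT}(\gamma)}.$$

**Theorem 6.** *Fix $\kappa>1/2$ and let $L=(\ln R)^{\kappa+o(1)}$. As $R\to\infty$,*
$$\Pi(R,L)=\exp\Big((1+o(1))\sqrt{(2\kappa-1)\ln R\,\ln\ln R}\Big).$$
*The upper bound is attained by interleaving informed algorithms for a list of guessed envelopes. The list and the schedule depend only on $R$ and $L$.*

Accuracies polynomial in $1/R$ correspond to $\kappa=1$. In that case, trying every envelope on the dyadic time grid would cost a power of $R$. The theorem shows that knowing the envelope never saves a power of $R$, whatever the structure of the search space. It also shows that no general method for combining adaptive sampling with early stopping can have polylogarithmic overhead. The class used in the lower bound is built for the purpose, and particular classes can have a smaller price.

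### 4.2 Related work

Falkner et al. (2018) combine Hyperband with model-based sampling, with strong empirical results. Kandasamy et al. (2019) analyze multi-fidelity Gaussian process optimization with known bias bounds. Sen et al. (2018) and Fiegel et al. (2020) treat functions that are smooth with respect to a hierarchical partition. The latter obtain nearly minimax rates without knowing the bias, and theirs is the closest earlier result.

The certified Lipschitz optimizer of de Montbrun and Gerchinovitz (2024) is cost-blind. After a final full training of its recommendation, Theorem 5 therefore transfers its cost bound, though not its certificate, to unknown envelopes.

The harmonic allocation in Theorem 5 follows Audibert et al. (2010), Bartlett et al. (2019) and Fiegel et al. (2020). Interleaving guesses goes back to Levin (1973), and our hard class uses standard parity secret sharing. The new ingredients in Theorem 6 are the sharp covering of envelopes and the multiscale construction that matches it.

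## 5 Future directions

Theorem 6 is a worst case over search problems. It remains to find the price for particular classes, especially convex functions and kernel spaces. Its reduction counts only training steps, so a computationally lighter version would be useful. Arm-specific rates under adaptive sampling, an unknown horizon $R$, and switching costs are not treated here. Finally, we have not optimized the additive term in Theorem 2, and we have not tested whether audits help in practice.

## References

- Agarwal, A., Bartlett, P., and Duchi, J. Oracle inequalities for computationally adaptive model selection. Preprint, 2012.
- Ashur, S. and Har-Peled, S. Quickly avoiding a random catastrophe. arXiv:2503.04633, 2025.
- Audibert, J.-Y., Bubeck, S., and Munos, R. Best arm identification in multi-armed bandits. COLT, 2010.
- Bartlett, P., Gabillon, V., and Valko, M. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. ALT, 2019.
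- Carpentier, A. and Locatelli, A. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- Carpentier, A. and Valko, M. Simple regret for infinitely many armed bandits. ICML, 2015.
- de Montbrun, É. and Gerchinovitz, S. Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertainty Quantification 12(4), 2024.
- Falkner, S., Klein, A., and Hutter, F. BOHB: Robust and efficient hyperparameter optimization at scale. ICML, 2018.
- Fiegel, C., Gabillon, V., and Valko, M. Adaptive multi-fidelity optimization with fast learning rates. AISTATS, 2020.
- Goldberger, M. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
- Hennig, L., Brandt, J., Fehring, L., Hammer, B., Lindauer, M., and Wever, M. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.
- Jamieson, K. and Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016. arXiv:1502.07943.
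- Kandasamy, K., Dasarathy, G., Oliva, J., Schneider, J., and Póczos, B. Multi-fidelity Gaussian process bandit optimisation. JAIR 66, 2019.
- Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- Levin, L. Universal sequential search problems. Problems of Information Transmission 9(3), 1973.
- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR 18(185), 2018.
- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. Information Processing Letters 47(4), 1993.
- Sen, R., Kandasamy, K., and Shakkottai, S. Multi-fidelity black-box optimization with hierarchical partitions. ICML, 2018.
- Streeter, M. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.
- Swersky, K., Snoek, J., and Adams, R. Freeze-thaw Bayesian optimization. Preprint, 2014.

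# Appendix

Notation introduced inside a proof is local to that proof.

## A Proof of Theorem 1

Always $T\ge R$, and $H=1$ if $p=1$. So assume $p<1$. Put
$$A(g)=\int_{\rm bad}\tau(g,b)\,P(db)=1-p+a(g),\qquad\lambda=\int_{\rm good}\frac{P(dg)}{A(g)}.$$
Since $A(g)\ge(1-p)(1+a(g))$, we have $1/\lambda\ge(1-p)H\ge H-R$. It therefore suffices to construct $Q$ with $\mathbb E_Q[T]\ge R+1/\lambda$.

**Construction.** Each arm is generated from a triple $(g,b,s)$, where $g$ is good, $b$ is bad, and $s\in\{0,1,\dots,\tau(g,b)\}$. Let $\mu(dg,db)=P(dg)P(db)/A(g)$. Give $s=0$ the measure $\mu/\lambda$, and give each admissible $s\ge1$ the measure $\mu$.

On $\{s=0\}$ the marginal of $b$ is $P$ restricted to bad tubes. On $\{s\ge1\}$ the marginal of $g$ is $P$ restricted to good tubes. So the total mass is one. If we assign the arm the tube $b$ when $s=0$ and the tube $g$ otherwise, its tube has law $P$.

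For $t<\tau(g,b)$, let $c_t$ be the right endpoint of $I_t(g)\cap I_t(b)$. Define the curve as follows.

- If $s=0$, then $\ell_t=c_t$ for $t<\tau(g,b)$ and $\ell_t=\nu(b)$ afterwards.
- If $s\ge1$, then $\ell_t=c_t$ for $t<s$ and $\ell_t=\nu(g)$ afterwards.

Each curve lies in its tube, so the resulting law $Q$ is compatible with $P$.

**Lower bound.** Give the algorithm extra information. Reveal $(g,b)$ when an arm is drawn, and raise a flag at the $s$th pull of an arm with $s\ge1$.

Given the history, the hidden values $s$ of different arms are independent. Consider an unflagged arm that has been pulled $t-1$ times. Its observations are the same for all remaining values of $s$. So the conditional law of $s$ is proportional to weight $1/\lambda$ on $0$ and weight $1$ on each of $t,\dots,\tau(g,b)$. Hence
$$\Pr(\text{the next pull raises a flag}\mid\text{history})\le\lambda\Pr(\text{the next pull is of a bad arm}\mid\text{history}).$$
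For an arm that is already flagged, the left side is zero, so the inequality holds for every pull.

The event $\{T\ge u\}$ is determined before step $u$. Multiplying by its indicator and summing over $u$ gives
$$\mathbb E[\text{flags up to time }T]\le\lambda\,\mathbb E[\text{pulls of bad arms up to time }T].$$
We may assume $T<\infty$ almost surely. By time $T$ at least one flag has been raised and at least $R$ pulls have gone to good arms. Therefore $\mathbb E_Q[T]\ge1/\lambda+R$. ∎

## B Proof of Theorem 2

Couple each curve with its tube. Let $Z=\int\pi(dy)/n(y)$. Within a round write $m=ny$, so that $R/\eta^3\le m\le2R/\eta^3$. For $0\le a\le R-1$,
$$\frac1{1+a}\le\pi(y\ge a)\le\frac{1+\eta}{1+a}.\tag{3}$$

**Cost of a round.** Since $m/t\ge1/\eta$, we have $k_t\le(1+3\eta)m/t$. So step 2 makes at most
$$(1+3\eta)\,n\Big(1+\sum_{t=1}^{R-1}\min\{1,y/t\}\Big)$$
pulls. Step 3 adds at most an $\eta$ fraction of this in expectation. By (3), for $t\le R-1$,
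$$\int\min\{1,y/t\}\,\pi(dy)=\int_0^1\pi(y\ge tq)\,dq\le(1+\eta)\frac{\ln(1+t)}t.$$
The expected cost of a round is therefore at most
$$(1+\eta)^2(1+3\eta)\,\rho_R/Z.\tag{4}$$

**Success given $y$.** Call a round successful if it fully trains a good arm. Let $G_y$ be the set of good tubes with $a(g)\le y$, and let $p_y=P(G_y)$. For a fixed $g\in G_y$, let
$$S_g=\sum_{\text{bad arms }j\text{ of the round}}(\tau(g,b_j)-1),$$
where $b_j$ is the tube of arm $j$. Counting zero for each good arm, this is a sum of $n$ independent terms in $[0,R]$. Its mean is at most $m$ and its variance is at most $Rm$. By Chebyshev's inequality,
$$\Pr\big(S_g>(1+\eta)m\big)\le\frac R{\eta^2m}\le\eta.\tag{5}$$

Let $J$ be the set of arms whose tubes lie in $G_y$. Condition on $J\ne\emptyset$, and now let $g$ be the tube of the first arm in $J$. We claim that (5) still holds. Given $J$, the tube $g$ has law $P(\cdot\mid G_y)$ and is independent of the tubes outside $J$, which are i.i.d. with law $P(\cdot\mid G_y^c)$. For fixed $g$, the conditional probability of the event in (5) given $|J|$ is thus non-increasing in $|J|$. Conditioning on $|J|\ge1$ can only decrease it, which proves the claim.

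Suppose that $S_g\le(1+\eta)m$. If the first arm in $J$ reaches time $R$ in step 2, the round succeeds. Otherwise it is dropped at some time $t<R$, and $k_t$ other arms then have loss no larger than its own. By (1), at most $S_g/t$ of these are bad. So at least $\eta m/t$ are good, and good arms have received at least $\eta m$ pulls. The probability that none of these pulls marks its arm is at most $e^{-\eta^2m/R}\le e^{-1/\eta}\le\eta$. Hence
$$\Pr(\text{success}\mid y)\ge(1-2\eta)\big(1-(1-p_y)^n\big)\ge(1-2\eta)\frac{np_y}{1+np_y}.$$

**Averaging over $y$.** The definition of $H$ gives $p_y\le(1+y)/H$. So
$$np_y\le m(1+1/y)/H\le D/H,\qquad\text{where }D=4R/\eta^4.$$
By (3),
$$\int p_y\,\pi(dy)=\int_{\rm good}\pi(y\ge a(g))\,P(dg)\ge1/H.$$
A round therefore succeeds with probability at least
$$\frac{1-2\eta}{Z\,(H+D)}.\tag{6}$$
Rounds are i.i.d., so by Wald's identity $\mathbb E[T]$ is at most (4) divided by (6). Finally, $(1+\eta)^2(1+3\eta)/(1-2\eta)\le1+11\eta$ for $\eta\le1/8$. ∎

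## C Proof of Theorem 3

**Instances.** Let $q_0=0$ and $q_j=(1+\eta)^{j-m}$ for $j=1,\dots,m$, where $m$ is least such that $q_1\le\eta/R$. Then $q_1\ge\eta/(2R)$, and $\mu_j=q_j-q_{j-1}$ satisfies $\mu_j\ge\eta q_j/2$. In the *null environment*, an arm has class $j$ with probability $\mu_j$, and its curve is then constant at $z_j=3^{j-m}$.

For $j\le m$ and $t\le R$, put
$$A_{j,t}=1+(t-1)q_j,\qquad\theta_{j,t}=\frac{A_{j,t}}{\mu_jh}\le\frac2{\eta h}\Big(\frac1{q_j}+R\Big)\le\frac{6R}{\eta^2h}=:\delta<1.$$
In instance $(j,t)$, each arm of class $j$ is independently made good with probability $\theta_{j,t}$. A good arm shows $z_j$ before time $t$ and $0$ from time $t$ on. Thus $p=A_{j,t}/h$. The common envelope is $\gamma(s)=z_j$ for $s<t$ and $\gamma(s)=0$ for $s\ge t$.

**The informed cost.** Train arms one at a time, and discard an arm once $\ell_s>\gamma(s)$. Under any compatible law:

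- good arms are never discarded;
- arms of class $i>j$ are discarded after one pull, because $z_i\ge3z_j$;
- all other bad arms are discarded within $t$ pulls.

Hence $\mathrm{OPT}\le R+A_{j,t}/p=R+h$. Also $a(g)=(t-1)(q_j-p)$, so $H=h-(t-1)$. Theorem 1 then gives $\mathrm{OPT}\ge h-R$.

**The uninformed cost.** Run the algorithm in the null environment for $u$ steps. Let $N_{j,t}$ be the number of class $j$ arms that receive a $t$th pull, so that $\sum_{j,t}N_{j,t}\le u$. Couple instance $(j,t)$ with this run, using the same classes and the same internal randomness. The two runs agree until a good arm receives its $t$th pull. Therefore
$$\Pr\nolimits_{j,t}(T>u)\ge\mathbb E_0\big[(1-\theta_{j,t})^{N_{j,t}}\big]\ge\mathbb E_0\exp\Big(-\frac{\theta_{j,t}N_{j,t}}{1-\delta}\Big).$$

Let $W=\sum_{j,t}\mu_j/A_{j,t}$ and $w_{j,t}=\mu_j/(A_{j,t}W)$. These weights sum to one, and $w_{j,t}\theta_{j,t}=1/(Wh)$. By Jensen's inequality,
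$$\sum_{j,t}w_{j,t}\Pr\nolimits_{j,t}(T>u)\ge\exp\Big(-\frac u{(1-\delta)Wh}\Big).$$
Summing over $u\ge0$ shows that some instance has $\mathbb E[T]\ge(1-\delta)Wh$.

For $q\in[q_{j-1},q_j]$ we have $A_{j,t}\le(1+\eta)(1+(t-1)q)$. For $j\ge2$ this holds because $q_j\le(1+\eta)q$, and for $j=1$ because $Rq_1\le\eta$. So (2) gives $W\ge\rho_R/(1+\eta)$, and the theorem follows. ∎

## D Proof of Theorem 4

A pass costs at most $\sum_s(s+1)n_sRd^{-s}\le2(\bar s+1)^2R$.

Let $a^+(g)=a(g)+pR$. Since $pR\le R^2/H$, we have $1+a^+(g)\le(1+a(g))(1+R^2/H)$, and so
$$\int_{\rm good}\frac{P(dg)}{1+a^+(g)}\ge\frac1{H+R^2}.\tag{7}$$
Let $s(g)$ be the largest $s\ge0$ with $d^s\le R/(4d(1+a^+(g)))$, or $0$ if there is none. Then
$$n_{s(g)}\ge d^{s(g)}\ge\frac R{4d^2(1+a^+(g))}.\tag{8}$$
Call an arm of bracket $s$ a *candidate* if its tube $g$ is good and $s(g)=s$.

We claim that, given its tube, a candidate is fully trained with probability at least $1/2$. Bracket $0$ drops nothing, so let $s\ge1$. Give each other arm of the bracket the score $R$ if it is good, and the score $\tau(g,b)-1$ if it has a bad tube $b$. The total score has mean at most $n_sa^+(g)$. If the candidate is dropped at rung $i<s$, then by (1) at least $\lfloor n_sd^{-i-1}\rfloor\ge n_sd^{-i-1}/2$ arms have score at least $Rd^{i-s}$. By Markov's inequality, the candidate is dropped with probability at most $2a^+(g)d^{s+1}/R\le1/2$.

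By (7) and (8), the expected number of candidates in a pass is at least
$$u=\frac R{4d^2(H+R^2)}\le\frac12.$$
For the analysis, retain candidates independently with a common probability, chosen so that the expected number retained is exactly $u$. Different arms are retained independently. By Bonferroni's inequality, some retained candidate is fully trained with probability at least $u/2-u^2/2\ge u/4$. Wald's identity gives $\mathbb E[T]\le8(\bar s+1)^2R/u$, which is the stated bound. ∎

## E Proof of Theorem 5

Phase $B$ costs at most
$$(L+1)\sum_{i\le B}\min\{R,\lfloor B/i\rfloor\}=(L+1)\sum_{t\le R}\lfloor B/t\rfloor\le(L+1)(1+\ln R)B.$$
Consider the first phase with $B\ge C$. We show by induction that every answer up to success is valid. If all earlier answers were valid, then the $i$th request at level $j$ satisfies $ic_j\le C\le B$. So it does not end the phase, and it receives at least $c_j$ pulls. This phase therefore succeeds. The values of $B$ used up to and including it sum to less than $4C$. ∎

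## F Proof of Theorem 6

In both parts, $K=\log_2R+O(1)$ and $\Lambda=(\kappa-\frac12+o(1))\log_2K$. The claim is equivalent to
$$\log_2\Pi(R,L)=(1+o(1))\sqrt{2K\Lambda}.$$

### F.1 Upper bound

Say that $\gamma'$ is an *$M$-guess* for $\gamma$ if
$$\gamma'\ge\gamma\qquad\text{and}\qquad\gamma'(\min\{Mt,R\})\le\gamma(t)\ \text{ for all }t.$$
Curves that obey $\gamma$ then also obey $\gamma'$. Moreover,
$$\mathrm{OPT}(\gamma')\le M\cdot\mathrm{OPT}(\gamma).\tag{9}$$
Indeed, if $\ell$ obeys $\gamma'$, then $t\mapsto\ell(x,\min\{Mt,R\})$ obeys $\gamma$, and each of its pulls can be simulated with at most $M$ real pulls.

We construct a guess for each $\gamma\in\Gamma_L$, trading the size of $M$ against the length of the description of the guess.

**Step 1: choosing a scale.** Let $K=\lceil\log_2R\rceil$ and $h=\lceil\sqrt K\rceil$. Write $\gamma(2^k)=2^{-a_k}$ for $0\le k<K$, so that $a_k$ is non-decreasing.

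Arrange the levels $0,\dots,L-1$ as the nodes of a fixed balanced binary search tree with depths $0,\dots,D-1$, where $D=\lceil\log_2(L+1)\rceil$. The *weight* of a set of levels is the number of $k$ with $a_k$ in that set. The weight of a node is the weight of its subtree.

Call a node *deep* if its depth is at least $\lceil\log_2h\rceil$. Fewer than $2h$ nodes are not deep. Let
$$\Lambda=D-\lceil\log_2h\rceil,\qquad S=\lceil\sqrt{2K\Lambda}\rceil.$$
Let $E(s)$ be the number of deep nodes of weight greater than $s$. The weights at any one depth sum to at most $K$, so
$$\sum_{s\ge0}E(s)\le K\Lambda<S(S+1)/2.$$
Hence some $s_0\in\{0,\dots,S\}$ has $E(s_0)\le S-s_0$. Put $s=s_0+h$, and call a node *heavy* if its weight exceeds $s$. There are at most $S-s+3h$ heavy nodes, and every ancestor of a heavy node is heavy.

**Step 2: choosing levels.** Call a set of levels a *cut* if every interval of levels disjoint from it has weight at most $s$. The heavy nodes form a cut, because each maximal interval disjoint from them is the subtree of a node that is not heavy.

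Let $y_1<\dots<y_r$ be a minimal cut consisting of heavy nodes, and set $y_0=-1$ and $y_{r+1}=L$. By minimality, each open interval $(y_{i-1},y_{i+1})$ with $1\le i\le r$ has weight greater than $s$. Each level lies in at most two of these intervals, so $r\le2K/s\le2h$.

**Step 3: the guess.** Let $k_i$ be $\#\{k:a_k<y_i\}$, rounded up to a multiple of $h$. For $t<R$, define
$$\gamma'(t)=2^{-\max\{y_i\,:\,1\le i\le r,\ 2^{k_i}\le t\}},$$
with $\max\emptyset=0$, and let $\gamma'(R)=0$. We check that $\gamma'$ is an $M$-guess for $M=2^{s+h+1}$.

If $2^{k_i}\le t<R$, then $a_{k_i}\ge y_i$, so $\gamma(t)\le2^{-y_i}$. Thus $\gamma'\ge\gamma$.

The second condition is trivial when $Mt\ge R$. Otherwise choose $k$ with $2^{k-1}<t\le2^k$. Then $2^{k+s+h}<Mt<R$, so $k+s<K$. The interval $[a_k,a_{k+s}]$ has weight greater than $s$, so it contains some $y_i$. This gives $k_i\le k+s+h$, and therefore
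$$\gamma'(Mt)\le2^{-y_i}\le2^{-a_k}\le\gamma(t).$$

**Step 4: counting.** Let $\mathcal G_s$ be the set of guesses produced with a given value of $s$, as $\gamma$ ranges over $\Gamma_L$. Describe each $y_i$ by three items:

- its depth;
- the number of edges its root path shares with that of $y_{i-1}$, taken to be zero for $i=1$;
- the remaining left and right turns of its root path.

For $j<i$, a common ancestor of $y_j$ and $y_i$ is also an ancestor of $y_{i-1}$. So the listed turns lead to distinct heavy nodes, and there are at most $S-s+3h$ of them in total.

The numbers $k_i/h$ form a non-decreasing sequence of length $r\le2h$ in $\{0,\dots,h\}$, which leaves at most $2^{3h}$ choices. Hence
$$|\mathcal G_s|\le(2h+1)\,D^{4h}\,2^{S-s+6h}=2^{S-s+o(S)}.$$
The last step uses $h\log D=O(\sqrt K\log\log K)=o(S)$.

**Step 5: the algorithm.** For each $s$ and each $\gamma'\in\mathcal G_s$, take an algorithm $\mathcal A_{\gamma'}$ with $T(\mathcal A_{\gamma'},\gamma')\le2\,\mathrm{OPT}(\gamma')$. Cycle through the at most $S+1$ values of $s$. On each visit to $s$, advance one of these algorithms by one pull, cycling through $\mathcal G_s$. Losses already observed are replayed from memory.

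If the true envelope $\gamma$ has guess $\gamma'\in\mathcal G_s$, then (9) gives
$$\mathbb E[T]\le(S+1)\,|\mathcal G_s|\cdot2\cdot2^{s+h+1}\,\mathrm{OPT}(\gamma)\le2^{(1+o(1))S}\,\mathrm{OPT}(\gamma).$$

### F.2 Lower bound

We hide the good configuration behind a key that can be decoded in many ways. Each envelope makes one way cheap and reliable. In every other way the adversary corrupts a single share, and the corruption is expensive to find.

**Parameters.** Let
$$K=\lfloor\log_2R\rfloor,\qquad n=\lceil\log_2K\rceil,\qquad V=\lfloor L/(4\sqrt K)\rfloor,\qquad\Lambda=\log_2V.$$
Vectors in $\{1,\dots,V\}^n$ have at most $nV$ different coordinate sums. So there is a set $\mathcal C$ of $2^\beta$ such vectors with a common sum, where
$$\beta=\lfloor\log_2(V^{n-1}/n)\rfloor=(1+o(1))\,n\Lambda.$$
Of two distinct vectors in $\mathcal C$, each exceeds the other in some coordinate.

Let $G$ be the largest integer with $n\beta G(G+1)/2\le K$, and let $m=nG$. Then
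$$\beta G=(1+o(1))\sqrt{2K\Lambda},\qquad\text{and}\qquad m\le\sqrt K\ \text{ for large }R.$$
Index $i\in\{1,\dots,m\}$ belongs to *group* $\lceil i/n\rceil$. Put
$$t_0=1,\qquad t_i=2^{\beta\lceil i/n\rceil}t_{i-1},\qquad N_i=2^K/t_{i-1}.$$
Then $t_m\le2^K\le R$.

**Envelopes.** A *word* is an element $w\in\mathcal C^G\subseteq\{1,\dots,V\}^m$. Let
$$\alpha(w,i)=4^{-(i-1)V-w_i}.$$
Define $\gamma_w(t)=\alpha(w,i)/4$ for $t_{i-1}\le t<t_i$, and keep the last value up to time $R-1$. This function is non-increasing, and $2(mV+1)\le L-1$ for large $R$. So $\gamma_w\in\Gamma_L$.

**The search problem.** There is one *target* configuration for each $z\in\{0,1\}^{2K}$. For each word $w$, each $i\le m$ and each $j\le N_i$, there is a *share* $(w,i,j)$ consisting of $2K$ further configurations.

A function $f\in\mathcal F$ is specified by a key $z^*\in\{0,1\}^{2K}$ and by vectors $\xi(w,i,j)\in\{0,1\}^{2K}$ that satisfy
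$$\bigoplus_{i,j}\xi(w,i,j)=z^*\qquad\text{for every word }w.\tag{10}$$
It takes the value $0$ at the target $z^*$ and $1$ at all other targets. At the $c$th configuration of share $(w,i,j)$ it takes the value $1-\alpha(w,i)\,\xi_c(w,i,j)\ge3/4$. Set $v=1/2$, so that only $z^*$ is good.

**The informed cost.** Given $\gamma_w$, pull every configuration of every share $(w,i,j)$ exactly $t_{i-1}$ times. The error is then at most $\alpha(w,i)/4$, so every bit is read correctly. Recover $z^*$ from (10) and train it. This shows that
$$\mathrm{OPT}(\gamma_w)\le(2Km+1)R.\tag{11}$$

**A random instance.** Draw the following uniformly and independently: a word $w^*$, a key $z^*$, a vector $\xi^0(w,i,j)$ for every share, and an index $j(w,i)\le N_i$ for every pair $(w,i)$.

For $w\ne w^*$, let $g(w)$ be the last group in which $w$ and $w^*$ differ. Let $i(w)$ be the first index in that group with $w_i>w^*_i$. Put $g(w^*)=0$ and $i(w^*)=1$. The *special share* of $w$ is $(w,i(w),j(w,i(w)))$.

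Set $\xi=\xi^0$ on all shares that are not special, and choose the vector of each special share so that (10) holds. This defines $f\in\mathcal F$.

All curves are constant, with one exception. For $w\ne w^*$, the configurations of the special share display the values given by $\xi^0$ before time $t_{i(w)}$, and their true values from then on. These curves obey $\gamma_{w^*}$, because for $i=i(w)$ and $t<t_i$,
$$\gamma_{w^*}(t)\ge\alpha(w^*,i)/4\ge\alpha(w,i).$$

**The uninformed cost.** Fix any algorithm, extended arbitrarily to all histories. Run it for $B$ pulls in a null environment, where all targets show $1$ and all shares show the values given by $\xi^0$ at all times. This run is independent of $w^*$, $z^*$ and the indices $j(w,i)$.

The real run coincides with the null run, and has $T>B$, unless the null run does one of the following:

1. it pulls $z^*$;
2. it pulls a configuration in the special share of $w^*$;
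3. for some $w\ne w^*$, it pulls a configuration in the special share of $w$ at least $t_{i(w)}$ times.

Condition on the null run, and let $B_w$ be the number of pulls it spends on shares of $w$. Event 1 has probability at most $B4^{-K}$.

Now condition also on $w^*$. Event 2 has probability at most $B_{w^*}/N_1=B_{w^*}2^{-K}$. For $w\ne w^*$ and $i=i(w)$, at most $B_w/t_i$ shares of $w$ contain a configuration pulled $t_i$ times. So event 3 occurs for $w$ with probability at most $B_w/(t_iN_i)$. In both cases the bound for $w$ equals $B_w2^{-K-\beta g(w)}$.

For fixed $w$ and uniform $w^*$, we have $\Pr(g(w)\le g)=2^{-\beta(G-g)}$ for $0\le g\le G$. Therefore
$$\mathbb E\big[2^{-\beta g(w)}\big]\le(G+1)2^{-\beta G}.$$
Since $\sum_wB_w\le B$ and $\beta G\le K$, we obtain
$$\Pr(T\le B)\le B\,(G+2)\,2^{-K-\beta G}.$$
Taking $B=\lfloor2^{K+\beta G}/(2(G+2))\rfloor$ gives $\mathbb E[T]\ge2^{K+\beta G}/(4(G+2))$.

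Some realization of the random instance attains at least this average. By (11) and $R\le2^{K+1}$,
$$\Pi(R,L)\ge\frac{2^{\beta G}}{8(G+2)(2Km+1)}=2^{(1+o(1))\sqrt{2K\Lambda}}.\qquad∎$$
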